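\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\hat{\mathcal{F}}_i}
\newcommand{\Fred}{\hat{\mathcal{F}}_i^{\mathrm{red}}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bmm}{\mathbf{m}}
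\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\square$}

\title{Basis decomposition of admissible functions\\ with infinite coupling order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The response of a cell in a weighted coupled cell network is described by an oracle component. Sequeira, Hespanha and Aguiar showed that the oracle components of finite coupling order correspond bijectively to the finitely supported families of decoupled basis components. We remove the finiteness hypothesis. Arbitrary families, with no condition on support or growth, correspond bijectively to what we call reduced oracle components. When the weight monoids are cancellative and torsion-free, every oracle component is reduced. In general, the reduced ones are exactly the pointwise limits of those of finite order. The correspondence is given by finite sums in both directions and preserves the coupling order. It can be made to preserve continuity in the states for all monoids, and smoothness in the states for unweighted networks and for non-negative real weights. For signed real weights, we also show that finite order is dense in the $C^\infty$ topology.
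\end{abstract}

\noindent\textbf{Key words.} Coupled cell networks, Admissibility, Coupling order, Generalized polynomials

\noindent\textbf{AMS subject classifications.} 34A34, 41A63, 39B52

\section{Introduction}
A network constrains a dynamical system in two ways: each cell responds only to its in-neighbors, and cells of the same type respond in the same manner. The theory of \textit{coupled cell networks} (CCN) \cite{SGP,GST} turns these constraints into the notion of an \textit{admissible} function. In \cite{SAH} the theory was extended to edge weights in commutative monoids, and the response of a cell to all finite in-neighborhoods was collected in one function, its \textit{oracle component}.

Such a response need not be a sum of pairwise terms, and the order of the interactions that it contains is a subject of current study \cite{Bick,Lacasa,Rommens}. For oracle components it is measured by the \textit{coupling order} of Sequeira, Hespanha and Aguiar \cite{SHA}. Their main theorem puts the oracle components of finite coupling order in bijection with the finitely supported families of \textit{basis components}. These are symmetric functions, additive in each weight, which can be chosen independently of one another.

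The finiteness hypothesis excludes many common responses, including saturations, thresholds and averages. For infinite order, \cite{SHA} abandons the representation by basis components, since it is unclear how the resulting series should be summed, and works with the sequential closure of the finite order class. This closure is shown there to contain the entire functions of a weighted sum of states, but it is not identified. We know of no later progress on these two points; the sequel \cite{SHA2} concerns synchrony patterns. The present work settles both, for arbitrary monoids, state sets and numbers of cell types.

Two other lines of work are closely related. Once in-neighbors with equal states are merged, an oracle component of finite order becomes a generalized polynomial on a commutative monoid. Its basis decomposition is then the decomposition into multi-additive parts of Mazur and Orlicz \cite{MO} and Djokovi\'c \cite{Dj}. That theory assumes a finite degree, at least on finitely generated subgroups \cite{AS}. Separately, for weights in $\N_0$, arbitrary functions have terminating Newton series. Their version for configurations of points is the $K$-transform, studied together with falling factorials and Stirling operators in \cite{FKLO}. We claim no novelty for this case. Newton series stop terminating as soon as a weight is negative or fractional, and this is the difficulty that we have to overcome.

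In Section~\ref{sec:back} we recall the results of \cite{SHA} and define reduced oracle components.

In Section~\ref{sec:main} we prove the main result, Theorem~\ref{thm:main}, which is a bijection between all families of basis components and all reduced oracle components. It differs from the formula of \cite{SHA} by lower order corrections, and it can be made to agree with that formula up to any prescribed order. The key step is an exact interpolation, by functions of bounded order, on sets of inputs whose states are unrestricted. We deduce a description of the sequential closure and show that three natural strengthenings of the theorem are false.

In Section~\ref{sec:limits} we return to the uncorrected formula. We show that one fixed grouping of its terms represents every reduced oracle component. We also show that, for real weights, it approximates smooth oracle components together with all their derivatives.

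\section{Weighted CCNs and finite coupling order}\label{sec:back}
\subsection{Oracle components}
Fix a finite set $T$ of cell types and a type $i\in T$. For each $j\in T$ we are given a non-empty state set $\X_j$ and a commutative monoid $(\M_{ij},\|)$ of weights. The output set $\Y_i$ is a vector space over a field that contains $\Q$.

An in-neighborhood is a finite set $\bs$ of cells, in which a cell $c$ of type $j$ has a weight $w_c\in\M_{ij}$ and a state $x_c\in\X_j$. We collect these in vectors $\bw,\bx$, whose entries remember their types. The multi-index $\K(\bs)\in\N_0^T$ counts the cells of each type. For $\bmm\in\N_0^{\bs}$, the symbols $\bmm\bs$, $\bmm\bw$ and $\bmm\bx$ mean that entry $c$ is repeated $m_c$ times. We write $|\bmm|=\sum m_c$ and $\bmm!=\prod m_c!$. Multi-indexes are compared entrywise, and $\one$ has all its entries equal to $1$.

\begin{defi}[\cite{SAH,SHA}]
An \textbf{oracle component} is a function $\hat f_i(x;\bw,\bx)\in\Y_i$ of a state $x\in\X_i$ and an in-neighborhood, whose value is unchanged by each of the following operations:
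\begin{enumerate}
\item permuting the in-neighbors;
\item replacing two in-neighbors with the same type and state, and with weights $w,w'$, by a single one with weight $w\|w'$;
\item deleting an in-neighbor of zero weight.
\end{enumerate}
The space of oracle components is denoted by $\F$.\fin
\end{defi}

We say that a function is continuous, or $C^r$, \textbf{in the states} if it has this property as a function of $(x,\bx)$ for each fixed $\bw$.

\subsection{Coupling components and basis components}
The \textbf{coupling component} of $\hat f_i$ with index $\bk=\K(\bs)$ is
\begin{equation}\label{eq:coupling}
C_{\bk}\hat f_i(x;\bw_{\bs},\bx_{\bs})=\sum_{\overline\bs\subseteq\bs}(-1)^{|\bs|-|\overline\bs|}\hat f_i(x;\bw_{\overline\bs},\bx_{\overline\bs}).
\end{equation}
Conversely, the value of $\hat f_i$ on $\bs$ is the sum of its coupling components over the subsets of $\bs$. The \textbf{coupling order} with respect to type $j$ is at most $\gamma$ if $C_{\bk}\hat f_i=0$ whenever $k_j>\gamma$. The oracle components whose order is at most $k_j$ for each $j$ form the space $\F^{\le\bk}$, and the union of these spaces is $\F^{<\infty}$.

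A \textbf{basis component} of index $\bk$ is a $\Y_i$-valued function $b(x;\bw,\bx)$ on the in-neighborhoods with $\K(\bs)=\bk$ that is invariant under permutations and additive in each weight separately. Let $\B_{\bk}$ be the space of these functions, and let $\B=\prod_{\bk}\B_{\bk}$ be the space of \emph{all} families of basis components. For $b\in\B_{\bk}$ and any in-neighborhood $\bs$, put
\begin{equation}\label{eq:H}
H_{\bk}b(x;\bw,\bx)=\sum_{\bmm\ge\mathbf 0,\ \K(\bmm\bs)=\bk}\frac1{\bmm!}\,b(x;\bmm\bw,\bmm\bx).
\end{equation}
The following is the result that we extend, and we use it in our proofs.

\begin{theorem}[{\cite[Section 4.3]{SHA}}]\label{thm:old}
The map $\{b^{\bk}\}\mapsto\hat f_i=\sum_{\bk}H_{\bk}b^{\bk}$ is a linear bijection from the finitely supported families in $\B$ onto $\F^{<\infty}$. Its inverse is
\begin{equation}\label{eq:inv}
b^{\K(\bs)}(x;\bw,\bx)=\sum_{\bmm\ge\one}\frac{(-1)^{|\bmm|-|\bs|}}{\prod_c m_c}\,C_{\K(\bmm\bs)}\hat f_i(x;\bmm\bw,\bmm\bx).
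\end{equation}
We have $\hat f_i\in\F^{\le\bk}$ if and only if the family is supported on the indexes $\bl\le\bk$, and in that case $b^{\bk}=C_{\bk}\hat f_i$.\fin
\end{theorem}

\subsection{Reduced oracle components}
Let $V_j$ be the tensor product of $\Q$ with the Grothendieck group of $\M_{ij}$, and let $S_j$ be the image of $\M_{ij}$ in $V_j$. Two weights $w,w'$ have the same image if and only if
\begin{equation}\label{eq:sim}
(nw)\|u=(nw')\|u\quad\text{for some $n\ge1$ and }u\in\M_{ij},
\end{equation}
where $nw$ denotes $n$ copies of $w$ in parallel. Hence $\M_{ij}$ embeds in $V_j$ exactly when it is cancellative and torsion-free. Here torsion-free means that $nw=nw'$ implies $w=w'$ for all $n\ge1$.

\begin{defi}
An oracle component is \textbf{reduced} if its value is unchanged when a weight $w$ is replaced by any $w'$ that satisfies \eqref{eq:sim}. The space of reduced oracle components is denoted by $\Fred$.\fin
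\end{defi}

If the weights lie in additive submonoids of $\R^d$, every oracle component is reduced. In general, an additive map from $\M_{ij}$ to a rational vector space factors through a unique linear map on $V_j$. Basis components are therefore $\Q$-multilinear functions of the images of the weights, and Theorem~\ref{thm:old} gives $\F^{<\infty}\subseteq\Fred$.

\section{Decomposition for arbitrary coupling order}\label{sec:main}
The classical case shows what kind of statement to expect.

\begin{exmp}
Take one cell type, weights in $\N_0$ and real outputs. A basis component has the form $w_1\cdots w_k\,\beta_k(x;\bx)$ with $\beta_k$ symmetric in $\bx$. The formula of Theorem~\ref{thm:old} is the first of the two series
\[
\sum_{\bmm\ge\mathbf 0}\Big(\prod_c\frac{w_c^{m_c}}{m_c!}\Big)\beta_{|\bmm|}(x;\bmm\bx),
\qquad
\sum_{\bmm\ge\mathbf 0}\Big(\prod_c\binom{w_c}{m_c}\Big)\beta_{|\bmm|}(x;\bmm\bx).
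\]
It may diverge for an infinite family. The second series has the same leading terms, always terminates, and produces each oracle component exactly once, by Newton's formula. It no longer terminates if we allow the weight $-1$ or $1/2$. Other interpolation nodes do not directly help. Applied to each in-neighbor, they generally break the merging rule. Applied after merging, they produce functions that jump when two states meet.\fin
\end{exmp}

\subsection{Merged inputs and polynomials}
Let $\A_j$ be the additive monoid of finitely supported maps $\mu\colon\X_j\to S_j$, and let $w\delta_z$ be the map with value $w$ at $z$ and zero elsewhere. Identifying weights with their images, we attach to the in-neighbors of type $j$ the \textbf{merged input}
\[
\mu_j=[\bw,\bx]:=\sum_c w_c\delta_{x_c}\in\A_j .
\]
Merging equal states and deleting zero weights shows that a reduced oracle component depends only on $x$ and the merged inputs. Conversely, any function of these data is a reduced oracle component. Thus $\Fred$ is the space of all functions $\X_i\times\prod_j\A_j\to\Y_i$.

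We now fix one type and omit its index. Choose a basis $\E\subseteq S$ of $V$. The \textbf{coordinates} of $\mu\in\A$ are the rational numbers $\mu_{z,e}$ such that $\mu(z)=\sum_{e\in\E}\mu_{z,e}\,e$. Let $P_k$ consist of the functions $F\colon\A\to\Y_i$ that become ordinary polynomials of degree at most $k$ whenever all coordinates outside a finite set are put equal to zero. We set $P_{-1}=\{0\}$.

\begin{lemma}\label{lem:poly}
With the other variables held fixed, $H_{\bk}b$ belongs to $P_{k_j}$ as a function of $\mu_j$, and it is homogeneous of degree $k_j$. A reduced oracle component has order at most $k$ with respect to $j$ if and only if it belongs to $P_k$ as a function of $\mu_j$, for all values of the other variables.\fin
\end{lemma}
\begin{proof}
By permutation invariance, \eqref{eq:H} is $1/k_j!$ times a sum over all ordered $k_j$-tuples of in-neighbors of type $j$, with repetitions allowed. The summand is multilinear in their weights. Expanding the weights in $\E$ proves the first claim.

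For a single type, order at most $k$ implies membership in $P_k$ by the first claim and Theorem~\ref{thm:old}. The converse holds because \eqref{eq:coupling} is an $|\bs|$-fold difference at $0$. For several types, the coupling components of the partial functions of $\mu_j$ are sums of coupling components of $\hat f_i$ with the same in-neighbors of type $j$. The latter are in turn alternating sums of the former. So one collection vanishes for $k_j>k$ exactly when the other does.
\end{proof}

We will act on the functions $\A\to\Y_i$ by linear operators of three kinds.

\begin{defi}
A linear operator $\Lambda$ is \textbf{finite} if each value $\Lambda F(\mu)$ is a finite linear combination of values of $F$, with coefficients and evaluation points that do not depend on $F$. It is \textbf{universal} if for each $\bw\in S^n$ there are rational numbers $a_{\bu}$, $\bu\in S^n$, almost all zero, such that
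\[
\Lambda F([\bw,\bx])=\sum_{\bu}a_{\bu}F([\bu,\bx])\quad\text{for all $F$ and all }\bx .
\]
When $\X$ and $\Y_i$ have topologies, call a family $(F_\zeta)$, indexed by a topological space, continuous if $(\zeta,\bx)\mapsto F_\zeta([\bw,\bx])$ is continuous for each $\bw$. We say that $\Lambda$ \textbf{preserves continuity} if it sends continuous families to continuous families.\fin
\end{defi}

Each class is closed under sums, differences and compositions, and universal operators belong to the other two classes. As an example, let $\tau_k$ delete the homogeneous parts of degree greater than $k$. On any $P_d$ it agrees with the universal operator $F\mapsto\sum_{t=0}^{d}a_tF(t\,\cdot)$. Here the $a_t$ solve the Vandermonde system in which $\sum_ta_tt^l$ equals $1$ for $0\le l\le k$ and $0$ for $k<l\le d$.

\subsection{The decomposition}
\begin{theorem}\label{thm:main}
For arbitrary commutative monoids $\M_{ij}$ and any $K\in\N_0$, there are linear maps $\Phi_{\bk}\colon\B_{\bk}\to\F^{\le\bk}$ such that
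\begin{equation}\label{eq:Phi}
\Phi(g)=\sum_{\bk\ge\mathbf 0}\Phi_{\bk}g^{\bk}
\end{equation}
defines a bijection from $\B$ onto $\Fred$, with the following properties.
\begin{enumerate}
\item\label{it:fin} For each $\bw$ there is an integer $\kappa(\bw)$ such that only the terms with $\bk\le\kappa(\bw)\one$ can be non-zero at $(x;\bw,\bx)$, for all states and all $g$. Each value of $\Phi(g)$ is a finite linear combination of values of $g$, and conversely, with coefficients and evaluation points that do not depend on $g$.
\item\label{it:ord} $\Phi(g)$ has coupling order at most $\gamma$ with respect to type $j$ if and only if $g^{\bk}=0$ whenever $k_j>\gamma$.
\item\label{it:old} $\Phi_{\bk}=H_{\bk}$ for $\bk\le K\one$. For every $\bk$ and $b\in\B_{\bk}$, the difference $\Phi_{\bk}b-H_{\bk}b$ is a sum of terms $H_{\bl}b^{\bl}$ with $\bl\le\bk$ and $\bl\ne\bk$.
\end{enumerate}
In each of the next two settings, $\Phi$ can be chosen to have a further property.
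\begin{enumerate}\setcounter{enumi}{3}
\item\label{it:cont} Suppose that the $\X_j$ are metric spaces and $\Y_i$ is a real or complex topological vector space. Then $\Phi(g)$ is continuous in the states if and only if every $g^{\bk}$ is.
\item\label{it:univ} Suppose that each $\M_{ij}$ is a free commutative monoid, $\Q_{\ge0}$ or $\R_{\ge0}$. Then, for each $\bw$, the function $\Phi(g)(x;\bw,\bx)$ is a finite sum of terms $a\,g^{\bk}(x;\bu,\bmm\bx)$, and $g^{\bk}(x;\bw,\bx)$ is a finite sum of terms $a\,\Phi(g)(x;\bu,\bx)$. The data $a\in\Q$, $\bu$ and $\bmm$ depend neither on $g$ nor on the states. In particular, when these notions apply, $\Phi(g)$ is $C^r$, smooth, analytic or polynomial in the states if and only if every $g^{\bk}$ is.\fin
\end{enumerate}
\end{theorem}

The proof rests on Lemmas~\ref{lem:interp} and~\ref{lem:proj}, which concern a single type and are proved in Appendix~\ref{app}. For $N\ge1$, let
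\begin{equation}\label{eq:EN}
E_N=\Big\{\mu\in\A:\ \mu_{z,e}\in\tfrac1{N!}\Z\ \text{ for all }z,e,\quad\sum_{z,e}|\mu_{z,e}|\le N\Big\}.
\end{equation}
These sets increase with $N$. For each $\bw$ there is an $N$ such that $[\bw,\bx]\in E_N$ for \emph{all} $\bx$. We say that an operator $\Lambda$ \textbf{reads} a set $E$ if $\Lambda F$ is determined by the restriction of $F$ to $E$. It is \textbf{exact} on $E$ if $\Lambda F=F$ on $E$ for every $F$.

\begin{lemma}\label{lem:interp}
Let $N,h\ge1$, $L=N\cdot N!$ and $D(N,h)=(h+1)L+8L^2$. There is a finite operator $J_{N,h}$ with values in $P_{D(N,h)}$ that reads $E_N$, is exact on $E_N$, and satisfies $\tau_{h-1}J_{N,h}F=F(0)$. In the setting of item~\ref{it:cont}, it can be chosen to preserve continuity.\fin
\end{lemma}

\begin{lemma}\label{lem:proj}
There are finite projections $\pi_k$ onto $P_k$, $k\ge-1$, such that:
\begin{enumerate}
\item[(a)] $\pi_k\pi_l=\pi_{\min(k,l)}$;
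\item[(b)] for each $\bw$ there is a $\kappa$ such that $\pi_kF([\bw,\bx])=F([\bw,\bx])$ for all $k\ge\kappa$, all $F$ and all $\bx$;
\item[(c)] $\pi_k=\tau_k$ on $P_K$ for $k\le K$.
\end{enumerate}
They can be chosen to preserve continuity in the setting of item~\ref{it:cont}, and to be universal in the setting of item~\ref{it:univ}.\fin
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi^j_k$ be the projections of Lemma~\ref{lem:proj} for type $j$, acting on $\Fred$ through the variable $\mu_j$. Finite operators that act on different variables commute. Define
\[
Q_{\bk}=\prod_{j\in T}\big(\pi^j_{k_j}-\pi^j_{k_j-1}\big).
\]
By (a), $Q_{\bk}^2=Q_{\bk}$ and $Q_{\bk}Q_{\bl}=0$ for $\bl\ne\bk$. By Lemma~\ref{lem:poly}, $Q_{\bk}$ takes values in $\F^{\le\bk}$, and it annihilates any reduced oracle component whose order with respect to some $j$ is less than $k_j$. By (b), for each $\bw$ there is a $\kappa(\bw)$ such that $Q_{\bk}\hat f_i(x;\bw,\bx)=0$ unless $\bk\le\kappa(\bw)\one$. Since $\sum_{\bk\le n\one}Q_{\bk}=\prod_j\pi_n^j$, property (b) also gives
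\begin{equation}\label{eq:res}
\hat f_i=\sum_{\bk}Q_{\bk}\hat f_i\qquad(\hat f_i\in\Fred).
\end{equation}
We set
\[
\Phi_{\bk}=Q_{\bk}H_{\bk},\qquad \Psi(\hat f_i)^{\bk}=C_{\bk}Q_{\bk}\hat f_i .
\]
The sum \eqref{eq:Phi} is then finite at each input, so it defines an element of $\Fred$. By Theorem~\ref{thm:old}, $\Psi(\hat f_i)^{\bk}$ is a basis component. We show that $\Psi$ is the inverse of $\Phi$.

Write $Q_{\bk}\hat f_i=\sum_{\bl\le\bk}H_{\bl}b^{\bl}$, where $b^{\bk}=\Psi(\hat f_i)^{\bk}$. Applying $Q_{\bk}$ removes the terms with $\bl\ne\bk$ and leaves $Q_{\bk}\hat f_i=\Phi_{\bk}\Psi(\hat f_i)^{\bk}$. Together with \eqref{eq:res}, this proves $\Phi\Psi(\hat f_i)=\hat f_i$.

Next let $b\in\B_{\bk}$. Each $\pi^j_{k_j}$ fixes $H_{\bk}b$, so
\begin{equation}\label{eq:tri}
\Phi_{\bk}b=\prod_{j\in T}\big(1-\pi^j_{k_j-1}\big)H_{\bk}b .
\end{equation}
Expand the product. Every non-zero term other than the leading term $H_{\bk}b$ lies in $\F^{\le\bk}$ and has order less than $k_j$ with respect to some $j$. This proves the second claim of item~\ref{it:old}, and it shows that $C_{\bk}\Phi_{\bk}b=C_{\bk}H_{\bk}b=b$. Being finite, $Q_{\bk}$ can be applied to \eqref{eq:Phi} term by term, which gives $Q_{\bk}\Phi(g)=\Phi_{\bk}g^{\bk}$. Hence $\Psi\Phi(g)=g$.

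Item~\ref{it:fin} follows from the formulas for $\Phi$ and $\Psi$. If $\Phi(g)$ has order at most $\gamma$ with respect to $j$ and $k_j>\gamma$, then $Q_{\bk}\Phi(g)=0$, so $g^{\bk}=0$. The converse follows by applying \eqref{eq:coupling} to \eqref{eq:Phi} term by term. This proves item~\ref{it:ord}. If $\bk\le K\one$, then (c) and homogeneity give $\pi^j_{k_j-1}H_{\bk}b=0$, so \eqref{eq:tri} completes item~\ref{it:old}.

Finally, the formulas for $H_{\bk}$ and $C_{\bk}$ have coefficients that do not depend on the states, and neither does the bound $\kappa(\bw)$. Items~\ref{it:cont} and~\ref{it:univ} therefore follow from the last sentence of Lemma~\ref{lem:proj}. For item~\ref{it:cont}, the parameter $\zeta$ consists of $x$ and the states of the in-neighbors of the other types.
\end{proof}

The next consequence identifies the sequential closure considered in \cite{SHA}. It also shows that no pointwise convergent expansion in terms of finite order can reach beyond $\Fred$.

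\begin{corollary}\label{cor:closure}
Let $\Y_i\ne\{0\}$ be a Hausdorff topological vector space, and use the topologies of pointwise convergence. Then $\Phi$ is a homeomorphism, and the closure and the sequential closure of $\F^{<\infty}$ are both equal to $\Fred$. They equal $\F$ if and only if every $\M_{ij}$, $j\in T$, is cancellative and torsion-free.\fin
\end{corollary}
\begin{proof}
Item~\ref{it:fin} makes $\Phi$ and its inverse continuous. The space $\Fred$ contains $\F^{<\infty}$, and it is closed because it is defined by equalities between values. Each of its elements is the limit of the partial sums of \eqref{eq:Phi} over $\bk\le n\one$.

If all the monoids are cancellative and torsion-free, then $\Fred=\F$. Otherwise, take $w\ne w'$ in some $\M_{ij}$ that satisfy \eqref{eq:sim}, and take $y\ne0$ in $\Y_i$. The function that equals $y$ when the total weight of type $j$ is $w$, and $0$ otherwise, is an oracle component that is not reduced.
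\end{proof}

\begin{exmp}
With real states and weights in $\R_{\ge0}$, consider the saturation $\tanh(\sum w_cx_c)$ and the average $\sum w_cx_c/\sum w_c$, the latter taken as $0$ when all weights vanish. Neither is polynomial in an integer weight, so both have infinite order. By item~\ref{it:univ}, each equals $\Phi(g)$ for exactly one family $g$, and its members are analytic in the states. With signed weights, item~\ref{it:cont} represents the threshold $\max(0,\sum w_cx_c)$ by a family that is continuous in the states.

At the other extreme, $V_j=\{0\}$ for every finite monoid and for $(\R_{\ge0},\max)$. In those cases even limits of finite order components are uncoupled from type $j$.\fin
\end{exmp}

\subsection{Sharpness}
We now show that the corrections in item~\ref{it:old} cannot all vanish, and that the hypothesis of item~\ref{it:univ} is exact among monoids of integers. We also show that for real weights, where our construction uses a Hamel basis, continuity in the weights cannot be added.

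\begin{proposition}\label{prop:sharp}
Consider one cell type, with monoid $\M$ and real outputs. Let $\Phi\colon\B\to\Fred$ be any bijection of the form \eqref{eq:Phi} that satisfies item~\ref{it:fin} of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $V\ne\{0\}$, then $\Phi_k\ne H_k$ for all large $k$.
\item[(b)] If $\M$ is a submonoid of $\Z$ that is not free and $\X=\R/2\pi\Z$, then $\Phi$ and $\Phi^{-1}$ do not both preserve the class $C^r$ in the states, for any $1\le r\le\infty$.
\item[(c)] If $\M=\R$ and $\X$ is a point, then some family that is $\R$-linear in each weight has an image that is discontinuous in the weights.\fin
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Choose an additive $\lambda\colon\M\to\Q$ and a weight $w$ with $\lambda(w)=1$, and let $b^k=\lambda(w_1)\cdots\lambda(w_k)$. On one in-neighbor of weight $w$ we have $H_kb^k=1/k!$, whereas $\Phi_kb^k=0$ for $k>\kappa(w)$.

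(b) Suppose that both maps preserve $C^r$. Let $\hat f_i$ be smooth in the states, and let $p,q\in\M$. Truncating $\Phi^{-1}(\hat f_i)$ gives a $C^1$ oracle component of finite order that agrees with $\hat f_i$ for the weights $(p,q)$. Fix $x$. By \eqref{eq:inv}, its basis components are $w_1\cdots w_k\beta_k$ with $\beta_k$ symmetric and $C^1$. Hence $u(\theta,\varphi)=\hat f_i(x;(p,q),(\theta,\varphi))$ satisfies
\begin{equation}\label{eq:jet}
\partial_1u(\theta,\theta)=p\,\omega(\theta),\quad\partial_2u(\theta,\theta)=q\,\omega(\theta),\quad
\omega(\theta)=\sum_{k\ge1}\frac{(p+q)^{k-1}}{(k-1)!}\,\partial_1\beta_k(\theta,\dots,\theta).
\end{equation}

If $\M$ has elements of both signs, we can take $q=-p\ne0$. Then $\omega=\beta_1'$ has mean zero. But $\hat f_i=\sin(\sum w_cx_c)$ gives $\omega=1$.

Otherwise we may assume that $\M\subseteq\N_0$. Let $p$ be its least positive element and $q$ its least element that is not a multiple of $p$. A weight vector with sum $p+q$ has an entry that is at least $q$. So its non-zero entries are either $p$ and $q$, or the single entry $p+q$. Define $\hat f_i$ to be $\sin(\theta-\varphi)$ on the merged input $p\delta_\theta+q\delta_\varphi$, and $0$ when the total weight is not $p+q$. It is smooth in the states, and \eqref{eq:jet} gives $p\omega=1$ and $q\omega=-1$, which is impossible.

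(c) Let $F_k=\Phi_k(w_1\cdots w_k)$. This is a non-zero function of the total weight, of finite order. If it is continuous, its basis components are continuous by \eqref{eq:inv}, hence $\R$-multilinear, so $F_k$ is an ordinary polynomial. If this held for every $k$, the $F_k$ would have only countably many zeros in all. But item~\ref{it:fin} makes every real number a zero of some $F_k$.
\end{proof}

\section{Limits of the finite order formula}\label{sec:limits}
\subsection{Series of basis components}
If uniqueness is not required, the corrections in Theorem~\ref{thm:main} can be avoided. The series of \cite{SHA} then suffices, provided that it is summed in suitable blocks. The argument follows the pattern of Fekete's construction of a universal power series (see \cite{GE}).

\begin{theorem}\label{thm:series}
There are absolute constants $d_1<d_2<\cdots$ with the following property. For every $\hat f_i\in\Fred$ there is a family $\{b^{\bk}\}\in\B$ such that
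\[
\hat f_i(x;\bw,\bx)=\sum_{\bmm\ge\mathbf 0,\ \K(\bmm\bs)\le d_r\one}\frac1{\bmm!}\,b^{\K(\bmm\bs)}(x;\bmm\bw,\bmm\bx)
\]
for all $r$ beyond a bound that depends only on $\bw$. In the setting of item~\ref{it:cont} of Theorem~\ref{thm:main}, the $b^{\bk}$ can be taken continuous in the states whenever $\hat f_i$ is.\fin
\end{theorem}
\begin{proof}
For one type, put $d_0=0$, $\Sigma_0F=F(0)$ and, using Lemma~\ref{lem:interp},
\[
d_r=D(r,d_{r-1}+1),\qquad\Sigma_r=\Sigma_{r-1}+J_{r,\,d_{r-1}+1}(1-\Sigma_{r-1}).
\]
Then $\Sigma_r$ takes values in $P_{d_r}$ and is exact on $E_r$. Since $(1-\Sigma_{r-1})F$ vanishes at $0$, we also have $\tau_{d_{r-1}}\Sigma_r=\Sigma_{r-1}$.

Let $F_r\in\F^{\le d_r\one}$ be the result of applying $\Sigma_r$ to $\hat f_i$ in every variable $\mu_j$. Truncating $F_r$ at degree $d_{r-1}$ in every variable gives $F_{r-1}$. By Lemma~\ref{lem:poly} and Theorem~\ref{thm:old}, $F_r$ and $F_{r-1}$ thus have the same basis components for $\bk\le d_{r-1}\one$. These components form one family $\{b^{\bk}\}$, and the sum in the statement is $F_r$. It equals $\hat f_i$ as soon as the merged input of each type lies in the corresponding $E_r$. The continuity claim follows from Lemma~\ref{lem:interp} and \eqref{eq:inv}.
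\end{proof}

\subsection{Smooth dependence on real weights}
By Proposition~\ref{prop:sharp}(c), the bijection cannot respect the topology of real weights. Approximation remains possible, including all derivatives. Nachbin's theorem \cite{Nachbin} does not give this directly, because oracle components have vanishing derivatives in some directions at synchronous states. We use a central difference version of Hille's exponential formula \cite{HP}.

\begin{theorem}\label{thm:smooth}
Let all $\M_{ij}=\R$, let the $\X_j$ be second countable smooth manifolds, and let $\Y_i=\R^d$. Suppose that $\hat f_i\in\F$ is smooth in $(x,\bw,\bx)$ for every $\bs$. For $N,R\in\N$, let $\hat f_{N,R}\in\F^{<\infty}$ have the basis components
\[
b^{\bk}(x;\bw,\bx)=\sum_{\epsilon\in\{-1,1\}^{|\bk|}}\Big(\prod_c\frac{N\epsilon_cw_c}{2}\Big)\hat f_i(x;\epsilon/N,\bx)\qquad(|\bk|\le RN),
\]
and $b^{\bk}=0$ otherwise. Then, for fixed $R$ and $\bs$, each derivative of $\hat f_{N,R}-\hat f_i$ is $O(N^{-2})$, uniformly for $\sum|w_c|\le R/3$ and for states in compact subsets of charts. Consequently, one sequence of smooth finite order oracle components converges to $\hat f_i$ in $C^\infty$ on compact sets, for all $\bs$ at once.\fin
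\end{theorem}
\begin{proof}
The $b^{\bk}$ are symmetric and multilinear, so they are basis components. Fix $\bs$, regard the states as parameters, and write $f(\bv)=\hat f_i(x;\bv,\bx)$. Let $\nabla_c$ be the central difference quotient in $v_c$ with step $1/N$. The merging rule and \eqref{eq:H} give
\[
\hat f_{N,R}(x;\bw,\bx)=\sum_{|\bmm|\le RN}\frac{\bw^{\bmm}}{\bmm!}\,\nabla^{\bmm}f(0).
\]
This involves $f$ only on the set $\sum|v_c|\le R$. We may therefore multiply $f$ by a smooth, compactly supported cutoff that equals $1$ on this set, and write $f(\bv)=\int\exp(\mathrm i\,\bv\cdot\xi)\,a(\xi)\,d\xi$. The function $a$ and its derivatives in the states decay faster than any power of $|\xi|$, locally uniformly in the states.

Put $\psi_c=N\sin(\xi_c/N)$, and let $\exp_n$ be the Taylor polynomial of $\exp$ of degree $n$. The operator $\nabla_c$ multiplies $a$ by $\mathrm i\psi_c$. Hence, for a multi-index $\alpha$ and large $N$,
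\[
\partial_{\bw}^\alpha\hat f_{N,R}=\int(\mathrm i\psi)^\alpha\exp_{RN-|\alpha|}(\mathrm i\,\bw\cdot\psi)\,a(\xi)\,d\xi .
\]
For real $t$ we have $|\exp(\mathrm it)-\exp_{n-1}(\mathrm it)|\le(\mathrm e|t|/n)^n$. Here $|\bw\cdot\psi|\le RN/3$, $\mathrm e<3$ and $|\psi_c|\le|\xi_c|$. So replacing the Taylor polynomial by $\exp$ causes an error that is exponentially small in $N$.

Next, $|\psi_c-\xi_c|\le|\xi_c|^3/(6N^2)$. Replacing $\psi$ by $\xi$ thus changes the factor in front of $a$ by $O(N^{-2}(1+|\xi|)^{|\alpha|+3})$, and the resulting integral is $\partial^\alpha f(\bw)$. Derivatives in the states act on $a$ alone, so the same estimates apply to them.

For the last claim, the topology is given by countably many seminorms, each involving a bounded set of weights. Choose $R$, and then $N$, so that the first $r$ seminorms of the error are less than $1/r$.
\end{proof}

\section{Conclusion}
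Basis components are free parameters for oracle components of any coupling order, and they describe exactly the reduced class. This class is all of $\F$ for integer, rational and real weights. The parametrization depends on choices, and it is necessarily discontinuous in real weights, for which Theorem~\ref{thm:smooth} provides an explicit approximation instead. For signed weights we obtain a bijection that preserves continuity in the states. For weights in $\Z$, smoothness cannot be preserved on the circle, and we have not determined whether it can be preserved on Euclidean state spaces.

\appendix
\section{Intermediate results for Theorem~\ref{thm:main}}\label{app}
We work with one type throughout, and begin with Newton's formula. Write $\Delta_\nu F(\mu)=F(\mu+\nu)-F(\mu)$. Let $\G\subseteq S$ be linearly independent over $\Q$. For $F\colon\A\to\Y_i$ and any finitely supported $\mu\colon\X\to\operatorname{span}\G$, with coordinates $\mu_{z,e}$ relative to $\G$, put
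\begin{equation}\label{eq:newton}
\rho_k^{\G}F(\mu)=\sum_{|m|\le k}\Big[\prod_{z,e}\binom{\mu_{z,e}}{m_{z,e}}\Delta_{e\delta_z}^{m_{z,e}}\Big]F(0).
\end{equation}
The sum runs over the finitely supported $m\colon\X\times\G\to\N_0$. We abbreviate $\rho_k^{\E}$ to $\rho_k$.

\begin{lemma}\label{lem:newton}
Let $Z$ be the set of sums of at most $k$ terms $e\delta_z$ with $e\in\G$. Then $\rho_k^{\G}$ reads $Z$ and is exact on $Z$. The function $\rho_k^{\G}F$ is a polynomial of degree at most $k$ on each finite set of coordinates. Its value at $[\bw,\bx]$ is a finite rational combination of values $F([\bu,\bx])$, in which the coefficients and the $\bu$ depend only on $\bw$. Moreover, $\rho_k$ is a universal projection onto $P_k$.\fin
\end{lemma}
\begin{proof}
A term of \eqref{eq:newton} vanishes unless $m$ is supported on the non-zero coordinates of $\mu$. So the sum is finite, has the stated degree and reads $Z$. For $\mu\in Z$ it is the full expansion of $F(\mu)=\prod(1+\Delta_{e\delta_z})^{\mu_{z,e}}F(0)$.

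Now let $\mu=[\bw,\bx]$, with $w_c=\sum_ew_{c,e}e$. Truncate the formal series $\prod_{c,e}(1+t_{c,e})^{w_{c,e}}$ at degree $k$, substitute $t_{c,e}=\Delta_{e\delta_{x_c}}$, and apply the result to $F$ at $0$. By Vandermonde's identity this gives \eqref{eq:newton}, whether or not the $x_c$ are distinct. This is the required combination. Finally, Newton's formula reproduces ordinary polynomials of degree at most $k$, so $\rho_k$ fixes $P_k$.
\end{proof}

The set $E_N$ is usually infinite, but only finitely many distances occur between its coordinate vectors. We exploit this with polynomials of the kind used to study sets with few distances \cite{LRS}.

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
An element of $E_N$ has at most $L$ non-zero coordinates, so its support has at most $L$ points. We interpolate by induction on the size $n$ of the support.

Let $U_n$ be the set of $\bu\in(S\setminus\{0\})^n$ whose coordinates $u_{a,e}$ lie in $\frac1{N!}\Z$ and satisfy $\sum|u_{a,e}|\le N$. For $\bu\in U_n$ and a finitely supported real array $v=(v_{a,e})$, define
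\[
\ell_{\bu}(v)=\prod_{u_{a,e}\ne0}\Big(\frac{v_{a,e}}{u_{a,e}}\Big)^{h}\ \prod_{t=1}^{4L^2}\Big(1-\frac{(N!)^2}{t}\sum_{a,e}(v_{a,e}-u_{a,e})^2\Big).
\]
This has degree at most $hL+8L^2$, and $\ell_{\bu}(\bu)=1$. If $\bu'\in U_n$ differs from $\bu$, then $(N!)^2\sum(u'_{a,e}-u_{a,e})^2$ is an integer between $1$ and $4L^2$, so $\ell_{\bu}(\bu')=0$. For each non-zero $u\in S$, also choose a linear map $\lambda_u\colon V\to\Q$ with $\lambda_u(u)=1$.

Let $d$ be the metric of $\X$ in the setting of item~\ref{it:cont}, and the discrete metric otherwise. For $\bz\in\X^n$ with distinct entries, put
\[
\phi_a(\bz,y)=\prod_{a'\ne a}\min\Big\{1,\frac{d(y,z_{a'})}{d(z_a,z_{a'})}\Big\},\qquad
v_{a,e}(\bz,\mu)=\sum_{y\in\X}\phi_a(\bz,y)\,\mu_{y,e}.
\]
Thus $0\le\phi_a\le1$, and $\phi_a(\bz,\cdot)$ equals $1$ at $z_a$ and $0$ at the other entries of $\bz$. For the discrete metric all these numbers are rational. Summing over the $\bz$ with distinct entries, define
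\begin{equation}\label{eq:Gamma}
\Gamma_nG(\mu)=\frac1{n!}\sum_{\bz}\sum_{\bu\in U_n}\ell_{\bu}\big(v(\bz,\mu)\big)\Big(\prod_{a=1}^n\lambda_{u_a}\big(\mu(z_a)\big)\Big)G([\bu,\bz]).
\end{equation}
A term vanishes unless each $z_a$ lies in the support of $\mu$ and each basis element that occurs in $\bu$ also occurs in $\mu$. On any finite set of coordinates, only finitely many terms survive. So, for $1\le n\le L$, $\Gamma_n$ is a finite operator with values in $P_{D(N,h)}$. It reads $E_N$, and all its monomials have degree at least $h$.

If the support of $\mu$ has fewer than $n$ points, then $\Gamma_nG(\mu)=0$. If it has exactly $n$ points and $\mu\in E_N$, only its $n!$ orderings $\bz$ contribute. For each of them $v(\bz,\mu)$ is the coordinate array of $(\mu(z_a))_a\in U_n$, so the inner sum equals $G(\mu)$. Hence $\Gamma_nG(\mu)=G(\mu)$.

Now put
\[
G_0=F-F(0),\qquad G_n=G_{n-1}-\Gamma_nG_{n-1},\qquad J_{N,h}F=F(0)+\sum_{n=1}^L\Gamma_nG_{n-1}=F-G_L .
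\]
By induction, the restriction of $G_n$ to $E_N$ is determined by that of $F$, and it vanishes on the elements whose support has at most $n$ points. This proves every claim except continuity.

For that claim, suppose inductively that $G_{n-1}$, with its parameter $\zeta$, is a continuous family. Fix $\bw$ and let $\mu=[\bw,\bx]$. By the additivity of the $\lambda_{u_a}$, \eqref{eq:Gamma} is the sum of the terms
\[
\frac1{n!}\,\ell_{\bu}\big(v(\bz,\mu)\big)\Big(\prod_a\lambda_{u_a}(w_{c_a})\Big)G_{n-1}([\bu,\bz]),\qquad\bz=(x_{c_1},\dots,x_{c_n}),
\]
where a term is read as $0$ if $\bz$ has a repeated entry. The indexes $c_1,\dots,c_n$ and $\bu$ range over a finite set that depends only on $\bw$.

On the open set where the entries of $\bz$ are distinct, the scalar factor is continuous. It is also bounded, because $v_{a,e}=\sum_c\phi_a(\bz,x_c)w_{c,e}$. Off this set, $[\bu,\bz]$ is an element of $E_N$ supported on fewer than $n$ points, so the continuous factor $G_{n-1}([\bu,\bz])$ vanishes. In a real or complex topological vector space, a bounded scalar times a vector that tends to zero also tends to zero. Each term is therefore continuous everywhere, and so is $G_n$.
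\end{proof}

For non-negative weights, the metric can be avoided. The idea is to express the weights in small positive units, to which Newton's formula applies, and to join the resulting polynomials by an anchored decomposition \cite{Kuo}.

Let $S$ be $\Q_{\ge0}$ or $\R_{\ge0}$, so that $V$ is $\Q$ or $\R$. Take a basis that contains $1$ and rescale its other elements by rationals, so that $1\in\E\subseteq[1,2]$. Let $E_N^+$ consist of the $\mu\in E_N$ whose non-zero values are all at least $1/N$.

\begin{lemma}\label{lem:pos}
For each $N$ there are integers $D,N'$ and a universal operator with values in $P_D$ that is exact on $E_N^+$ and reads $E_{N'}^+$.\fin
\end{lemma}
\begin{proof}
Put $L=N\cdot N!$, $q=6L^2$, $\eta=1/(q\,N!)$ and $\E'=\E\setminus\{1\}$. For $e\in\E'$, let
\[
m_e=\lfloor qe\rfloor-1,\qquad\varepsilon_e=\frac{e/N!-m_e\eta}{4L}\in\Big[\frac{\eta}{4L},\frac{\eta}{2L}\Big).
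\]
Then $0\le m_e\le2q$, and $\eta$ and the $\varepsilon_e$ form a basis of $V$. For $I\subseteq\E'$, let $\mathrm{pr}_I$ be the linear map that fixes $\eta$ and the $\varepsilon_e$ with $e\in I$, and sends the other $\varepsilon_e$ to $0$. If $|I|\le L$, its range has the basis
\[
\G_I=\{\eta_I\}\cup\{\varepsilon_e:e\in I\}\subseteq S,\qquad\eta_I=\eta-\sum_{e\in I}\varepsilon_e\ge\frac\eta2 .
\]

Let $w$ be a non-zero value of some $\mu\in E_N^+$. Then $w=\sum_{e\in\E}a_e\,e/N!$, with integers $a_e$ such that $\sum|a_e|\le L$. Hence
\[
w=n\eta+\sum_{e\in\E'}n_e\varepsilon_e,\qquad n=qa_1+\sum_{e\in\E'}m_ea_e,\qquad n_e=4La_e .
\]
We have $n\le2qL$. Since $w\ge1/N\ge q\eta$ and $|\sum n_e\varepsilon_e|\le2L\eta$, we also have $n\ge q-2L\ge4L^2\ge|n_e|$. For $I'\subseteq I$ with $|I|\le L$, it follows that
\[
\mathrm{pr}_{I'}w=n\eta_I+\sum_{e\in I'}(n+n_e)\varepsilon_e+\sum_{e\in I\setminus I'}n\varepsilon_e
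\]
has integer coordinates between $0$ and $4qL$ relative to $\G_I$. The support of $\mu$ has at most $L$ points. So, with $D=4qL^2(L+1)$, Lemma~\ref{lem:newton} gives
\begin{equation}\label{eq:exactI}
\rho_D^{\G_I}F(\mathrm{pr}_{I'}\mu)=F(\mathrm{pr}_{I'}\mu)\qquad(\mu\in E_N^+).
\end{equation}

For arbitrary $\mu\in\A$, define
\[
JF(\mu)=\sum_{I\subseteq\E',\ |I|\le L}\ \sum_{I'\subseteq I}(-1)^{|I|-|I'|}\rho_D^{\G_I}F(\mathrm{pr}_{I'}\mu).
\]
This makes sense even if $\mathrm{pr}_{I'}\mu$ has negative values, because \eqref{eq:newton} is defined on the whole span. Let $I(\mu)$ be the finite set of $e\in\E'$ that occur in $\mu$. If $I$ has an element outside $I(\mu)$, the terms of the inner sum cancel in pairs. Thus, for fixed $\bw$, or on a fixed finite set of coordinates, the outer sum runs over a fixed finite collection. By Lemma~\ref{lem:newton}, $J$ is universal and takes values in $P_D$.

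If $\mu\in E_N^+$, then $|I(\mu)|\le L$. In that case \eqref{eq:exactI} and M\"obius inversion over the subsets of $I(\mu)$ give $JF(\mu)=F(\mathrm{pr}_{I(\mu)}\mu)=F(\mu)$.

Finally, $J$ reads the sums of at most $D$ terms $u\delta_z$ with $u$ in one of the sets $\G_I$. All such $u$ are at least $\eta/(4L)$. Their coordinates relative to $\E$ have the common denominator $4Lq\,N!$, and the sums of the absolute values of these coordinates are uniformly bounded. Hence $J$ reads some $E^+_{N'}$.
\end{proof}

It remains to combine interpolation with projection. We use Boolean sums of operators \cite{Gordon}. The resulting splitting is analogous to the one in Kulikov's criterion for abelian $p$-groups \cite{Fuchs}.

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $E_N^*=E_N^+$ if we are in the setting of item~\ref{it:univ} with $S$ equal to $\Q_{\ge0}$ or $\R_{\ge0}$, and let $E_N^*=E_N$ otherwise. For a free monoid, take $\E$ to be its set of generators. In every case the sets $E_N^*$ increase, and the following hold.
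\begin{enumerate}
\item[(i)] For each $\bw$, some $E_N^*$ contains $[\bw,\bx]$ for all $\bx$.
\item[(ii)] Each $\rho_k$ reads some $E_N^*$.
\item[(iii)] For each $N$, there is an operator $J$ of the required class, with values in some $P_D$, that is exact on $E_N^*$ and reads some $E_{N'}^*$.
\end{enumerate}
For $E_N^+$, (i) holds because merging does not decrease non-negative weights, and (ii) holds because $\E\subseteq[1,2]$. In (iii) we use Lemma~\ref{lem:interp}, except in the setting of item~\ref{it:univ}. There we use Lemma~\ref{lem:pos}, or $J=\rho_N$ if the monoid is free.

We first construct projections $p_r$ onto $P_{k_r}$, for an increasing sequence $k_r$, such that each reads some $E_N^*$. Put $k_0=-1$, $p_0=0$, $k_1=K$ and $p_1=\rho_K$. Given $p_r$ with $r\ge1$, choose $N_r\ge r$ such that $p_r$ reads $E^*_{N_r}$. Take $J$ and $D$ from (iii) for $N=N_r$, choose $k_{r+1}>\max(k_r,D)$, and put
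\[
p_{r+1}=\rho_{k_{r+1}}+J\,(1-\rho_{k_{r+1}}).
\]
This operator takes values in $P_{k_{r+1}}$ and fixes that space. It reads some $E_N^*$ by (ii) and (iii). It is exact on $E^*_{N_r}$, and therefore $p_rp_{r+1}=p_r$.

For $r\ge0$ and $k_r\le k\le k_{r+1}$, define
\[
\pi_k=p_r+(1-p_r)\,\tau_k\,p_{r+1}.
\]
At the two endpoints this equals $p_r$ and $p_{r+1}$, so the definition is consistent. The operator $\pi_k$ takes values in $P_k$, fixes $P_k$, and belongs to the required class. For $k_r\le k<k_{r+1}$ we have $p_r\pi_{k+1}=p_r$, $p_{r+1}\pi_{k+1}=\pi_{k+1}$ and $(1-p_r)\tau_kp_r=0$. Hence
\[
\pi_k\pi_{k+1}=p_r+(1-p_r)\,\tau_k\tau_{k+1}\,p_{r+1}=\pi_k .
\]
By induction, $\pi_k\pi_l=\pi_k$ for $l\ge k$. Also $\pi_l\pi_k=\pi_k$, because $P_k\subseteq P_l$. This proves (a).

If $r\ge1$ and $k\ge k_{r+1}$, then on $E^*_{N_r}$ we have $\pi_kF=p_{r+1}\pi_kF=p_{r+1}F=F$. Together with (i), this proves (b). For $k\le K$ we have $\pi_k=\tau_k\rho_K$, which proves (c).
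\end{proof}

\end{document}
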